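# Fast rates in probability for progressive mixtures and improper online-to-batch conversion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the deviations of the progressive mixture rule. For a finite class $\mathcal F$ and any bounded exp-concave loss, its excess risk is $O(\log|\mathcal F|/(\delta^2n))$ with probability at least $1-\delta$. A lower bound for squared loss matches the dependence on $|\mathcal F|$ and $\delta$ simultaneously. At a fixed confidence level, the previous guarantee for this rule was of order $1/\sqrt n$. We also show that the plain average of the iterates of *any* online learner, proper or improper, has excess risk at most $(\mathcal R_n+O(1))/n$ with probability arbitrarily close to $1/2$, where $\mathcal R_n$ is the realized regret. The value $1/2$ cannot be improved. Confidence boosting is therefore valid for improper online learners, which repairs arguments of Mehta (2017) and Foster et al. (2018). The proofs rest on two inequalities for martingales whose volatility is nearly constant but not known in advance.

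## 1 Introduction

The simplest way to turn an online learner into a statistical estimator is to average its iterates. For a convex loss, the expected excess risk of the average is at most the expected regret divided by $n$. Applied to exponential weights, this gives the *progressive mixture rule*, whose expected excess risk over a finite class is at most $\log|\mathcal F|/(\eta n)$ for every $\eta$-exp-concave loss.

Such a bound says little about a typical sample. The rule is *improper*: its output lies outside $\mathcal F$ and can be better than every member of $\mathcal F$. Rare negative values of the excess risk might therefore hide frequent positive ones. Audibert (2008) showed that deviations of order $1/\sqrt n$ do occur, and later work obtained fast rates in probability by changing the estimator.

Mehta (2017) instead kept the rule and boosted its confidence. He ran it on $O(\log(1/\delta))$ independent samples and aggregated the outputs. Foster et al. (2018) did the same for improper logistic regression. Both arguments need a single run to succeed with constant probability, and both obtain this from Markov's inequality, which does not apply to a signed variable. To our knowledge, it has remained unknown whether a single run does succeed with constant probability.

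We prove that it does, for every online learner (Theorem 1). For the progressive mixture rule we prove more: its worst-case $(1-\delta)$-quantile has order
$$\frac{\log|\mathcal F|}{\delta^2\,n}$$
for small $\delta$ and large $n$ (Theorems 2 and 3). Thus the unmodified rule attains the optimal rate at every fixed confidence level, and its defect is a polynomial tail with exponent $1/2$.

Two functions already show why. Suppose that they are at unit distance and that their risks differ by $1/\sqrt n$. The posterior follows the sign of a random walk. If the better function leads during a fraction $s$ of the rounds, curvature makes the excess risk of the average roughly $n^{-1/2}-s(1-s)$. Failure therefore requires a walk that almost never changes sign. Our task is to extend this picture to arbitrary classes, where the data choose both the direction and the scale of the walk.

Section 2 reviews earlier work, and Section 3 gives the setting and a basic inequality. Sections 4 and 5 treat general online learners and the progressive mixture rule. Section 6 returns to confidence boosting. The martingale lemmas and the lower bound are proved in the appendix.

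## 2 A history of averaging and its deviations

The progressive mixture rule and its analysis in expectation are due to Barron (1987), Yang (2000) and Catoni (2004); see also Juditsky et al. (2008). Audibert (2008) proved deviation bounds of order $\sqrt{\log(1/\delta)/n}$ from above and below. His lower bound comes from a long excursion of a random walk, an event whose probability tends to zero with $n$. It leaves fixed $\delta$ unresolved. Exponential weights *without* averaging can fail with constant probability (Dai et al., 2012).

Optimal deviations are attained by other estimators, including the empirical star algorithm (Audibert, 2008), $Q$-aggregation (Lecué and Rigollet, 2014) and Bernstein online aggregation (Wintenberger, 2017). Like these works, we exploit a negative quadratic term supplied by the curvature of the loss.

For proper learners over convex classes, plain averaging gives fast rates with high probability (Kakade and Tewari, 2009; Mehta, 2017). The proofs use a Bernstein condition that improper learners need not satisfy. Mourtada and Gaïffas (2022) pointed out the gap in the argument of Foster et al. (2018), and the same objection applies to Theorems 4 and 5 of Mehta (2017).

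The closest positive result is that of van der Hoeven et al. (2023). They obtain high probability bounds for improper learners that have small regret on *shifted* losses, which depend on the learner's own predictions. Their dependence on $\delta$ is better than ours, but their result does not cover a learner run on the original losses. For such a learner the general guarantee remained the slow rate of Cesa-Bianchi et al. (2004).

| Estimator | Expectation | Earlier bound, probability $1-\delta$ | New result |
|---|---|---|---|
| Progressive mixture, $\nu$ functions | $\frac{\log\nu}{n}$ | $\frac{\log\nu}{n}+\sqrt{\frac{\log(1/\delta)}{n}}$ | $\frac{\log\nu}{\delta^2n}$, tight |
| Average of any learner with regret $\mathcal R$ | $\frac{\mathcal R}{n}$ | $\frac{\mathcal R}{n}+\sqrt{\frac{\log(1/\delta)}{n}}$ | $\frac{\mathcal R+O(1)}{n}$ with probability near $\frac12$, tight |

*Table 1: Excess risk of unmodified averages, omitting constants that depend on the loss.*

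## 3 The setting and a basic inequality

Let $\mathcal A$ be a convex action space and let $Z_1,\dots,Z_n$ be i.i.d. with law $P$. For each $z$, we assume that $a\mapsto\ell_a(z)$ is $\eta$-exp-concave on $\mathcal A$ and has diameter $B$, meaning that $|\ell_a(z)-\ell_{a'}(z)|\le B$ for all $a,a'$. Put
$$\beta=B+1/\eta .$$
We write $Pg=\int g\,dP$ and $\|g\|^2=Pg^2$. All functions are assumed measurable. The letters $C,c$ denote positive universal constants that may change between occurrences.

An online learner chooses $f_t\in\mathcal A$ using $Z_1,\dots,Z_{t-1}$ and possibly independent randomness. Let $(\mathcal G_t)$ be the corresponding filtration and let $\bar f=\frac1n\sum_{t=1}^nf_t$. Given a fixed real-valued *reference loss* $\ell^*$, the excess risk and the regret are
$$\mathcal E(a)=P(\ell_a-\ell^*),\qquad \mathcal R_n=\sum_{t=1}^n(\ell_{f_t}-\ell^*)(Z_t).$$
Usually $\ell^*=\ell_{f^*}$, where $f^*$ is the best member of a nonconvex class. We do not assume that $\mathcal E$ is nonnegative on $\mathcal A$.

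We use curvature through the following result.

**Lemma 1** (Mehta, 2017, Lemma 2, after van Erven et al., 2015). *If $|X|\le B$ and $\mathsf Ee^{-\eta X}\le1$, then $\mathsf EX^2\le4\beta\,\mathsf EX$.*

The hypothesis of this lemma can fail for the excess loss under $P$. We will apply it with $z$ fixed and the *round* or the *hypothesis* drawn at random.

For a martingale $M$ with $M_0=0$ and increments $\xi_t$, define
$$\sigma_t^2=\mathsf E[\xi_t^2\mid\mathcal G_{t-1}],\qquad \langle M\rangle_t=\sum_{u\le t}\sigma_u^2,\qquad U_t=\min_{a\in\mathbb R}\sum_{u\le t}(\sigma_u-a)^2 .$$
Thus $U_n$ measures how far the volatility is from the best constant in hindsight.

In all proofs of upper bounds we rescale the loss so that $\beta=1$.

**Lemma 2.** *Let $\beta=1$. Let $g_t\ge\ell_{f_t}-\ell^*$ be bounded predictable functions with $|g_t(z)-g_u(z)|\le B$ for all $t,u,z$. Define*
$$\tilde g=-\frac1\eta\log\Big(\frac1n\sum_{t=1}^ne^{-\eta g_t}\Big),\qquad e_t=\|g_t-\tilde g\|^2,\qquad V=\sum_{t=1}^ne_t,$$
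$$D_t=\sum_{u\le t}Pg_u,\qquad M_t=D_t-\sum_{u\le t}g_u(Z_u).$$
*Then $M$ is a martingale, and*
$$n\,\mathcal E(\bar f)\le D_n-V/4,\qquad U_n\le V. \tag{1}$$

*Proof.* Exp-concavity gives $\ell_{\bar f}-\ell^*\le\tilde g$. Fix $z$ and apply Lemma 1 to $g_t(z)-\tilde g(z)$, with $t$ uniform. This yields $\sum_t(g_t-\tilde g)^2\le4\sum_t(g_t-\tilde g)$, and integration proves the first claim. Next, $\sigma_t$ is the standard deviation of $g_t$ under $P$. It differs from that of $\tilde g$ by at most $\|g_t-\tilde g\|$, which proves the second claim. ∎

## 4 Online-to-batch conversion for arbitrary learners

**Theorem 1.** *The following hold for every online learner and every $P$.*

*(a) If $|\ell_a-\ell^*|\le B$ for all $a\in\mathcal A$, then for every $\gamma\in(0,1/2)$,*
$$\Pr\left(\mathcal E(\bar f)\le\frac{\mathcal R_n+C\beta\gamma^{-11}}n\right)\ge\frac12-\gamma .$$

*(b) If only $\ell_a-\ell^*\le B$ for all $a\in\mathcal A$, then*
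$$\Pr\left(\mathcal E(\bar f)\le\frac{\max\{\mathcal R_n,0\}+C\beta}n\right)\ge c .$$

Part (b) lets the comparator suffer arbitrarily large losses, which matters for log loss.

By adjusting its volatility, a martingale can be made large and positive with probability close to one. The next lemma says that it cannot do so if it is charged for the adjustments.

**Lemma 3** (Near symmetry). *If $|\xi_t|\le b$ for some $b\ge1$, then for every $\gamma\in(0,1/2)$,*
$$\Pr\big(M_n\le U_n/4+Cb\gamma^{-11}\big)\ge1/2-\gamma .$$

*Proof of Theorem 1.* Take $g_t=\ell_{f_t}-\ell^*$. Then (1) gives
$$n\mathcal E(\bar f)\le\mathcal R_n+M_n-U_n/4, \tag{2}$$
and (a) follows from Lemma 3 with $b=2$.

For (b), let $C_0\ge1$ be such that Lemma 3 gives $M_n\le U_n/4+C_0b$ with probability at least $2/5$. Since $\mathcal E\le1$, we may assume $n\ge2C_0$. Fix $a_0\in\mathcal A$ and put $T=\ell^*-\ell_{a_0}\ge-1$. After appending an independent uniform coordinate to $Z$, we can choose a set $E$ and a number $q\ge-1$ such that
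$$P(E)=C_0/n,\qquad T\ge q\text{ on }E,\qquad T\le q\text{ off }E .$$

With probability at least $4^{-C_0}$, no observation falls in $E$. Conditionally on this event, the sample is i.i.d. from $P'=P(\cdot\mid E^c)$. Off $E$ we have $g_t\in[-q-1,1]$. Applying (2) and Lemma 3 under $P'$, with conditional probability at least $2/5$,
$$nP'(\ell_{\bar f}-\ell^*)\le\mathcal R_n+C_0(q+2).$$
On $E$ we have $\ell_{\bar f}-\ell^*\le1-q$. Adding the two contributions gives
$$n\mathcal E(\bar f)\le\max\{\mathcal R_n,0\}+C_0(q+2)+C_0(1-q)=\max\{\mathcal R_n,0\}+3C_0 .\qquad∎$$

A regret bound alone cannot give confidence above $1/2$.

**Proposition 1.** *There is a problem satisfying the assumptions of Theorem 1(a), with $\eta=1$ and $B=4$, that has the following property. For each $n$ there is a learner whose regret never exceeds $1$, yet $\Pr(n\mathcal E(\bar f)\ge n^{1/7})\to1/2$.*

*Proof.* Let $Z$ be a uniform sign, $\mathcal A=[e^{-2},e^2]^{\{-1,1\}}$, $\ell_a(z)=-\log a(z)$ and $\ell^*=0$. Put $\sigma=n^{-1/3}$ and play $f_t(z)=\exp(-\sigma(z-\mathcal R_{t-1}))$. Then $\mathcal R_t=(1-\sigma)\mathcal R_{t-1}+\sigma Z_t$, so $|\mathcal R_t|\le1$ and $\mathsf E\mathcal R_t^2\le\sigma$. Using $\log y\le y-1$, and $e^u\le1+u+u^2$ for $|u|\le1$,
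$$n\mathcal E(\bar f)=-n\log\Big(\frac1n\sum_te^{\sigma\mathcal R_{t-1}}\Big)\ge\mathcal R_n-\sigma\sum_tZ_t-\sigma^2\sum_t\mathcal R_{t-1}^2 .$$
The last term has expected magnitude at most $n\sigma^3=1$. The middle term is asymptotically normal with standard deviation $n^{1/6}$. Hence the limit inferior is at least $1/2$, and Theorem 1(a) bounds the limit superior. ∎

## 5 The deviations of the progressive mixture rule

Let $\pi$ be a prior on $\mathcal F\subset\mathcal A$. Define the posteriors by
$$\frac{d\pi_{t+1}}{d\pi}(f)=\frac{\exp(-\eta\sum_{u\le t}\ell_f(Z_u))}{\mathsf E_{f'\sim\pi}\exp(-\eta\sum_{u\le t}\ell_{f'}(Z_u))}. \tag{3}$$
The progressive mixture rule is the average $\bar f$ of the posterior means $f_t=\mathsf E_{f\sim\pi_t}f$. We assume that these means lie in $\mathcal A$ and obey Jensen's inequality, which is automatic for finite $\mathcal F$.

Let $\Lambda\ge0$ be a number such that (3) is at most $e^\Lambda$ for all $f\in\mathcal F$, all $t\le n$ and all samples. Then $\Lambda/\eta$ is the usual regret bound for exponential weights. Two examples are:

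- For a finite class with the uniform prior, $\Lambda=\log|\mathcal F|$.
- Suppose that $\mathcal F$ is indexed by a convex body of diameter $R$ in $\mathbb R^d$, with the uniform prior, and that the loss is $L$-Lipschitz in the parameter. Shrinking the body toward the parameter of $f$ gives $\Lambda=1+d\log(1+\eta LRn)$. Convexity of the loss in the parameter is not needed.

**Theorem 2.** *Fix $f^*\in\mathcal F$ and take $\ell^*=\ell_{f^*}$. For all $P$, $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the progressive mixture rule satisfies*
$$\mathcal E(\bar f)\le C\Big(B+\frac1\eta\Big)\frac{\Lambda+1}{\delta^2\,n}.$$

**Theorem 3.** *Consider squared loss with labels and predictions in $[-1,1]$, the learning rate $\eta=1/8$ and the uniform prior. For every $\nu\ge2$, every $\delta\in(0,c]$ and all sufficiently large $n$, there are a distribution and a class of at most $\nu$ functions such that, relative to the best function in the class,*
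$$\Pr\left(\mathcal E(\bar f)\ge\frac{c\log\nu}{\delta^2\,n}\right)\ge\delta .$$

In particular, the complexity and the confidence must multiply. Some condition on $n$ is necessary in Theorem 3, because the earlier bound in Table 1 takes over when $\delta$ is very small in terms of $n$.

**Analysis.** The learner of Proposition 1 lets its risk drift up and down in response to its luck. We first show that exponential weights cannot do this: its running average risk $D_t/t$ is almost nonincreasing. We apply Lemma 2 to the mix losses
$$g_t=-\frac1\eta\log\mathsf E_{f\sim\pi_t}e^{-\eta(\ell_f-\ell_{f^*})}.$$
Write $Y_{t,f}=\ell_f-\ell_{f^*}-g_t$. Both $g_t$ and $Y_{t,f}$ take values in $[-1,1]$, and
$$\sum_{u\le t}Y_{u,f}(Z_u)=-\frac1\eta\log\frac{d\pi_{t+1}}{d\pi}(f). \tag{4}$$
Taking $f=f^*$ and recalling that $1/\eta\le1$ gives
$$M_t\ge D_t-\Lambda. \tag{5}$$

**Lemma 4** (Near monotonicity). *For each $\lambda\in(0,1/12]$ there is a positive supermartingale $\Psi$ with $\Psi_0=1$ such that, for $1\le t\le n$,*
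$$D_t\ge\frac tnD_n-6\lambda V-\frac\Lambda\lambda-\frac t\lambda\sum_{u=t}^{n-1}\frac{\log\Psi_u}{u(u+1)} .$$

*Proof.* We start with a standard PAC-Bayesian step (see Catoni, 2004). Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, the process
$$\Psi_t=\mathsf E_{f\sim\pi}\exp\sum_{u\le t}\Big(\lambda PY_{u,f}-\lambda Y_{u,f}(Z_u)-\lambda^2\|Y_{u,f}\|^2\Big)$$
is a supermartingale. Change the measure from $\pi$ to $\pi_{t+1}$ by the Donsker–Varadhan inequality. The Kullback–Leibler divergence lies in $[0,\Lambda]$, and so the $\pi_{t+1}$-average of (4) is nonpositive. Therefore
$$\mathsf E_{f\sim\pi_{t+1}}\sum_{u\le t}PY_{u,f}\le\lambda\,\mathsf E_{f\sim\pi_{t+1}}\sum_{u\le t}\|Y_{u,f}\|^2+\frac{\Lambda+\log\Psi_t}\lambda . \tag{6}$$

For $t<n$, let $\Delta=\mathsf E_{f\sim\pi_{t+1}}PY_{t+1,f}$. The left side of (6) equals $t\Delta+tPg_{t+1}-D_t$. For each $z$ we have $\mathsf E_{f\sim\pi_{t+1}}e^{-\eta Y_{t+1,f}(z)}=1$, so Lemma 1 gives
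$$0\le\mathsf E_{f\sim\pi_{t+1}}\|Y_{t+1,f}\|^2\le4\Delta .$$
Since $Y_{u,f}=Y_{t+1,f}+(g_{t+1}-\tilde g)+(\tilde g-g_u)$, the expectation on the right of (6) is at most $3(4t\Delta+te_{t+1}+V)$. As $12\lambda\le1$, the terms in $\Delta$ can be dropped. Dividing by $t(t+1)$,
$$\frac{D_{t+1}}{t+1}-\frac{D_t}t\le\frac{3\lambda e_{t+1}}{t+1}+\frac{3\lambda V+(\Lambda+\log\Psi_t)/\lambda}{t(t+1)} .$$
Sum from $t$ to $n-1$ and multiply by $t$. ∎

By (1), (5) and Lemma 4, a large excess risk forces $M$ to end high without ever having been very negative. The next lemma bounds the probability of such a path, with no loss for its unknown scale.

**Lemma 5** (Persistence). *Suppose that $|\xi_t|\le2$. For $\lambda>0$, let $A_\lambda$ be the event that*
$$M_n\ge\max\{\lambda^{-2},U_n/4\}\quad\text{and}\quad M_t\ge-\lambda M_n\Big(\frac t{\lambda^2n}\Big)^{1/8}\ \text{ whenever }\lambda^2n\le t\le n .$$
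*If an event $F$ is determined by time $\min\{\lceil\lambda^2n\rceil,n\}$, then $\Pr(A_\lambda\cap F)\le C\lambda\sqrt{\Pr(F)}$.*

*Proof of Theorem 2.* Fix $\lambda\le1/12$, put $x=(\Lambda+1)/\lambda^2$, and let $\mathrm{BAD}$ be the event $n\mathcal E(\bar f)>x$. It suffices to show that $\Pr(\mathrm{BAD})\le C\lambda$ and then take $\lambda=c\delta$. On $\mathrm{BAD}$, (1) and (5) give
$$D_n>0,\qquad M_n\ge x/2+V/4 .$$

For $i\ge0$, let $t_i=4^i\lambda^2n$. Let $F_i$ be the event that $\log\Psi_t>2^{i/4}$ for some $t\le\min\{t_{i+1},n\}$, and let $F_{-1}$ be the sure event. Ville's maximal inequality gives $\Pr(F_i)\le\exp(-2^{i/4})$ for $i\ge0$.

Let $I$ be the least $i\ge0$ such that none of $F_i,F_{i+1},\dots$ occurs. Then $I$ is finite, $F_{I-1}$ occurs, and $\log\Psi_u\le(u/t_0)^{1/8}$ for $t_I\le u\le n$. Moreover,
$$t\sum_{u\ge t}\frac{u^{1/8}}{u(u+1)}\le t\int_t^\infty u^{-15/8}\,du\le2t^{1/8}.$$
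Thus, on $\mathrm{BAD}$, Lemma 4 and (5) imply for $t_I\le t\le n$ that
$$M_t\ge-\lambda(6V+2x)(t/t_0)^{1/8}\ge-24\,\lambda^{3/4}(t/n)^{1/8}M_n .$$

Put $\lambda_i=70\cdot2^i\lambda$. Then $\lambda_i^{3/4}\ge24\lambda^{3/4}$, $\lambda_i^2n\ge t_i$ and $\lambda_i^{-2}\le x/2$. Since $U_n\le V$, it follows that $\mathrm{BAD}\cap\{I=i\}\subset A_{\lambda_i}\cap F_{i-1}$. The event $F_{i-1}$ is determined by time $\min\{t_i,n\}$, so Lemma 5 yields
$$\Pr(\mathrm{BAD})\le C\lambda\sum_{i\ge0}2^i\sqrt{\Pr(F_{i-1})}\le C\lambda .\qquad∎$$

## 6 Boosting the confidence of improper learners

We now return to the scheme of Mehta (2017), which builds on Schapire (1990). Run the online learner on $K$ disjoint blocks of size $m=\lfloor n/(2K)\rfloor$, average within each block, and aggregate the $K$ averages on the remaining data. For the last step we use the shifted exponential weights of van der Hoeven et al. (2023). Appendix C gives their short argument in our setting.

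**Lemma 6** (after van der Hoeven et al., 2023). *Given $h_1,\dots,h_K\in\mathcal A$ and $n'$ fresh observations, one can compute a convex combination $\hat f$ such that, with probability at least $1-\delta$,*
$$\max_jP(\ell_{\hat f}-\ell_{h_j})\le\frac{2\eta^{-1}\log K+16\beta\log(1/\delta)}{n'} .$$

**Corollary 1.** *Let $K=\lceil C\log(2/\delta)\rceil\le n/2$. Suppose that $\ell_a-\ell^*\le B$ for all $a\in\mathcal A$, and that the learner's regret over $m$ rounds is at most $\mathcal R$, where $\mathcal R\ge0$. Then, with probability at least $1-\delta$,*
$$\mathcal E(\hat f)\le\frac{C(\mathcal R+\beta)\log(2/\delta)}n .$$

*Proof.* By Theorem 1(b) and independence, some block average has excess risk at most $(\mathcal R+C\beta)/m$, except with probability $(1-c)^K\le\delta/2$. Apply Lemma 6 with failure probability $\delta/2$. ∎

**Model selection aggregation.** Let $\rho$ be any distribution on $\mathcal F$ and take $\ell^*=\mathsf E_{f\sim\rho}\ell_f$. Exponential weights has regret at most $D(\rho\|\pi)/\eta$ against $\ell^*$. By Theorem 1(a), with probability at least $1-(3/5)^K$, one of the $K$ progressive mixtures satisfies
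$$P\big(\ell_{\bar f}-\mathsf E_{f\sim\rho}\ell_f\big)\le\frac{D(\rho\|\pi)/\eta+C\beta}m .$$
After doubling the number of blocks, this supplies the missing step in the analysis of Mehta's PM-EWOO and PM-CB, at an additive cost of $O(\beta\log(2/\delta)/n)$. It also removes the factor $e$ that multiplies the excess risk of $\rho$ in his bounds. His algorithms therefore satisfy a full quantile bound, as he had hoped. Van der Hoeven et al. (2023) obtained such a bound for a different algorithm.

**Log loss.** Take any online forecaster for $k$ labels with regret at most $\mathcal R$. Mixing its forecasts with the uniform distribution, with weight $1/n$, adds at most $2$ to the regret and confines its losses to $[0,\log(kn)]$. The comparator's loss is nonnegative, so Corollary 1 gives
$$\mathcal E(\hat f)\le\frac{C(\mathcal R+\log(kn))\log(2/\delta)}n .$$
This is the black-box conversion sought in Theorem 5 of Foster et al. (2018).

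For binary logistic regression in $\mathbb R^d$ with $\|x\|\le1$ and $\|\theta\|\le r$, the Bayesian forecaster has $\mathcal R\le1+d\log(1+2rn)$. The excess risk is then $O(d\log((2+r)n)\log(2/\delta)/n)$. The forecaster is run on the original losses, so its posteriors remain log-concave. Faster learners, such as that of Jézéquel et al. (2020), can also be used without any new regret analysis.

## 7 Discussion and Open Problems

Averaging the iterates of an improper learner is safer than its in-expectation analysis suggests. A learner that changes its predictions gains from curvature when they are averaged. A learner that does not change them faces noise of nearly constant volatility, and such noise is nearly symmetric. Exponential weights in addition has an almost monotone average risk, so it can fail only when this noise stays on one side.

Several questions remain. We have not optimized the constants or the power of $\gamma$, and the probability $c$ that our proof gives in Theorem 1(b) is very small. Its best value is unknown. We also do not know whether Theorem 1(b) has an analogue when the learner's own losses have unbounded diameter, as in misspecified density estimation on a general space. Finally, Theorem 3 is proved for large $n$, and it would be interesting to describe the transition to Audibert's regime exactly.

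## A Proofs of the martingale lemmas

Let $N$ be a square-integrable martingale started at zero. Since $\langle N\rangle$ is predictable, we can stop just before it exceeds a level $w>0$. Hence
$$\mathsf E\big[N_n^2\,\mathbf 1\{\langle N\rangle_n\le w\}\big]\le w. \tag{7}$$
Splitting according to $2^iw\le w+\langle N\rangle_n<2^{i+1}w$ then gives
$$\mathsf E\frac{N_n^2}{(w+\langle N\rangle_n)^{7/4}}\le5w^{-3/4}. \tag{8}$$

**Lemma 7** (Freezing the volatility). *Let $M$ be a square-integrable martingale with $M_0=0$. Put $\epsilon_t=\xi_t/\sigma_t$, with $\epsilon_t=0$ if $\sigma_t=0$, and let $S=n^{-1/2}\sum_t\epsilon_t$. There are random variables $a$ and $\zeta\ge0$ such that $0\le a\le\langle M\rangle_n^{1/2}$, $\mathsf E\zeta^2\le C$, and*
$$|M_n-aS|\le\zeta\,(1+U_n+a)^{7/8}.$$

*Proof.* For each integer $j\ge0$, consider the martingale $N_t^j=\sum_{u\le t}(\sigma_u-j^2/\sqrt n)\epsilon_u$. By (8), the variable
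$$\zeta_0^2=\sum_{j\ge0}\frac{(N_n^j)^2}{(1+j^2+\langle N^j\rangle_n)^{7/4}}$$
has expectation at most $5\sum_j(1+j^2)^{-3/4}\le C$.

Let $\bar\sigma=\frac1n\sum_t\sigma_t$, and choose $j=\lfloor(\sqrt n\,\bar\sigma)^{1/2}\rfloor$ and $a=j^2$. Then $a\le\sqrt n\,\bar\sigma\le\langle M\rangle_n^{1/2}$ and $M_n-aS=N_n^j$. Also,
$$\langle N^j\rangle_n\le U_n+(\sqrt n\,\bar\sigma-j^2)^2\le U_n+(2j+1)^2 .$$
Hence $1+j^2+\langle N^j\rangle_n\le9(1+U_n+a)$, and we may take $\zeta=9\zeta_0$. ∎

*Proof of Lemma 3.* After rescaling $\gamma$, it is enough to obtain probability $1/2-C\gamma$ for $\gamma\le1/4$. We may assume $n\ge\gamma^{-8}$, since $M_n\le bn$.

Let $\kappa=b\gamma^{-4}$, and form $M'$ by adding to each increment an independent random sign multiplied by $\kappa/\sqrt n$. The new volatilities are $(\sigma_t^2+\kappa^2/n)^{1/2}$. This is a 1-Lipschitz function of $\sigma_t$, so $U_n'\le U_n$. By Chebyshev's inequality, $|M_n'-M_n|\le\kappa/\gamma$ except with probability $\gamma^2$.

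Apply Lemma 7 to $M'$. Its normalized increments have conditional variance one and satisfy $|\epsilon_t|\le2\gamma^4\sqrt n$. Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2\gamma]$ and to $0$ on $[-\gamma,\infty)$, with $|\varphi'''|\le C\gamma^{-3}$.

Following Lindeberg's method, replace $\epsilon_n,\dots,\epsilon_1$ in turn by independent standard Gaussians. The first two conditional moments agree at each step. By Taylor's formula, for a standard Gaussian $G$,
$$|\mathsf E\varphi(S)-\mathsf E\varphi(G)|\le C\gamma^{-3}n^{-3/2}\sum_t\big(\mathsf E|\epsilon_t|^3+\mathsf E|G|^3\big)\le C\gamma .$$
Thus, with probability at least $1/2-C\gamma$, both $S\le-\gamma$ and $\zeta^2\le1/\gamma$. On this event, the inequality $\zeta y^{7/8}\le\gamma y+\zeta^8\gamma^{-7}$ gives
$$M_n'\le-\gamma a+\gamma(1+U_n+a)+\gamma^{-11}\le U_n/4+2\gamma^{-11}.$$
Adding $\kappa/\gamma$ completes the proof. ∎

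The next lemma is a martingale version of a classical fact: a boundary that recedes more slowly than a square root, by a power, does not change the order of the survival probability (Uchiyama, 1980).

**Lemma 8.** *Let $N$ be a martingale with a finite horizon, whose initial value and increments are bounded in absolute value by $u$. Let $\tau$ be the first time that $N_t<-u(1+\langle N\rangle_t/u^2)^{1/8}$, or the horizon if there is no such time. Then, for all $y>0$,*
$$\Pr\Big(\max_{t\le\tau}N_t\ge y\ \text{ or }\ \langle N\rangle_\tau\ge y^2\Big)\le Cu/y .$$

*Proof.* We may assume $u=1$ and $y\ge1$. Call the probability $p(y)$. Let $\rho$ be the minimum of $\tau$ and the first time that $N_t\ge y$ or $\langle N\rangle_t\ge y^2$. Put $\theta_y=\mathsf E(1+\langle N\rangle_\rho)^{1/8}$. The bound on the increments gives
$$N_\rho\ge-2(1+\langle N\rangle_\rho)^{1/8},\qquad \langle N\rangle_\rho\le y^2+1,\qquad |N_\rho|\le3y .$$
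By optional stopping, $\mathsf E|N_\rho|\le1+4\theta_y\le5\theta_y$ and $\mathsf E\langle N\rangle_\rho\le\mathsf EN_\rho^2\le15y\theta_y$. Markov's inequality yields $p(y)\le20\theta_y/y$.

The trivial bound $\theta_y\le(3y^2)^{1/8}$ now shows that $\Pr(\langle N\rangle_\tau\ge y^2)\le Cy^{-3/4}$ for all $y\ge1$. Integrating this tail gives $\mathsf E(1+\langle N\rangle_\tau)^{1/8}\le C$. Therefore $\theta_y\le C$, and $p(y)\le C/y$. ∎

*Proof of Lemma 5.* We may assume $\lambda\le1/13$. Put $x=\lambda^{-2}$. We may also assume $x\le2n$, as otherwise $A_\lambda$ is empty. Then $m=\lceil\lambda^2n\rceil$ satisfies $m\le3\lambda^2n$ and $m\le n$.

*Step 1: an early estimate of the scale.* Define the $\mathcal G_m$-measurable variables
$$v=\sqrt{n\langle M\rangle_m/m},\qquad H=\max\{x,\,U_m/4,\,v/5\},\qquad p=\lambda+|M_m|/H .$$
Lemma 7, applied to $\lambda M$ with horizon $m$, gives
$$\lambda|M_m|\le(|S|+\zeta)\big(1+\lambda^2U_m+\lambda\langle M\rangle_m^{1/2}\big)\le14\lambda^2H(|S|+\zeta).$$
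Since $\mathsf ES^2\le1$, we obtain $\mathsf Ep^2\le C\lambda^2$. By the Cauchy–Schwarz inequality, it suffices to prove
$$\Pr(A_\lambda\mid\mathcal G_m)\le Cp. \tag{9}$$
From now on we condition on $\mathcal G_m$. We may assume $|M_m|<H/2$. Let $N$ be $M$ restarted at time $m$ from the value $M_m$, so that $\langle N\rangle_t=\langle M\rangle_t-\langle M\rangle_m$.

*Step 2: few scales are possible.* Put $w=\langle M\rangle_n^{1/2}$ and $Y=\max\{M_n,w\}$. For any set $T$ of rounds, the triangle inequality gives
$$\Big|\Big(\sum_{t\in T}\sigma_t^2\Big)^{1/2}-w\sqrt{|T|/n}\,\Big|\le2\sqrt{U_n}. \tag{10}$$
On $A_\lambda$, taking $T=\{1,\dots,m\}$ shows that $|v-w|\le4\sqrt{xM_n}$. Since $\max\{x,U_m/4\}\le M_n$, it follows that
$$H\le Y,\qquad w\le9\sqrt{HY}.$$

Up to a null set, $A_\lambda$ splits into pieces $A_{i,l}$, with integers $i,l\ge0$, on which
$$y\le Y<2y,\qquad 2^{-l}y\le w<2^{1-l}y,\qquad\text{where }y=2^iH .$$
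A nonempty piece has $2^i\le162\cdot4^l$. For each $l$ there are thus at most $2l+8$ values of $i$.

*Step 3: one piece.* On $A_{i,l}$ we have $2\sqrt{U_n}\le4\sqrt{M_n}\le4\lambda M_n\le8\lambda y$. Apply (10) with $T=\{m+1,\dots,t\}$ to get
$$\sqrt{\frac t{\lambda^2n}}\le2^l\Big(10+\frac{\langle N\rangle_t^{1/2}}{\lambda y}\Big).$$
Let $u=8\cdot2^l\lambda y+|M_m|$, which is at least $2$. Comparing eighth powers shows that
$$\lambda M_n\Big(\frac t{\lambda^2n}\Big)^{1/8}\le u\Big(1+\frac{\langle N\rangle_t}{u^2}\Big)^{1/8}.$$
Hence, on $A_{i,l}$, the martingale $N$ never crosses the boundary of Lemma 8. Note that $u/y\le8\cdot2^lp$.

If $l=0$, then $\langle N\rangle_n\ge y^2-75\lambda^2H^2\ge y^2/4$. By Lemma 8, the piece has probability at most $Cp$.

If $l\ge1$, then $w<y$, so $M_n\ge y$. The martingale must first reach $y/2$ before crossing the boundary, which has probability at most $C2^lp$. At that time its value is at most $y/2+2\le3y/4$. It must then gain a further $y/4$ while accumulating variance at most $4^{1-l}y^2$. By (7), this has conditional probability at most $64\cdot4^{-l}$.

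In both cases $\Pr(A_{i,l}\mid\mathcal G_m)\le C2^{-l}p$. Since $\sum_l(2l+8)2^{-l}$ is finite, (9) follows. ∎

## B Proof of the lower bound (Theorem 3)

The class will contain a best function, a slightly worse function far from it, and groups of decoys. The decoys keep the posterior away from the best function during the first $\varepsilon^2n$ rounds. After that, the worse function stays ahead with probability of order $\varepsilon$.

**A Brownian limit.** Let $k=\max\{1,\lfloor\log_4\nu\rfloor\}$. Let $X$ be uniform on $\{-1,1\}^{k+1}$, and let the label be an independent uniform sign. For $\theta$ in a fixed finite set $\Theta\subset\mathbb R^{k+1}$, put $f_\theta(X)=\langle\theta,X\rangle/\sqrt n$. For large $n$ these predictions lie in $[-1,1]$, and the risk of $f_\theta$ is $1+|\theta|^2/n$.

By Donsker's theorem, the law of large numbers and the continuous mapping theorem, $n\mathcal E(\bar f)$ converges in law to $|\bar\theta|^2-\min_\Theta|\theta|^2$, where
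$$\bar\theta=\int_0^1\sum_{\theta\in\Theta}\theta\,\pi_s(\theta)\,ds,\qquad \pi_s(\theta)\propto e^{Q_s(\theta)/8},\qquad Q_s(\theta)=2\langle\theta,(W_s,W_s')\rangle-s|\theta|^2 .$$
Here $W$ and $W'$ are independent standard Brownian motions in $\mathbb R$ and $\mathbb R^k$.

**The class.** Choose a universal $K_1\ge1$ such that
$$\Pr\big(|W_s|\le K_1s^{1/4}\text{ for all }s\le1,\ \ W_1\ge1\big)\ge1/10 .$$
Set $K=24\sqrt2K_1$ and $k_0=2K^2$. A universal constant $b\ge1$ will be fixed last. Let $0<\varepsilon\le1/(2b)$ and $x=k/\varepsilon^2$, so that $b\le x/2$. Let $J\ge0$ be the least integer with $4^Jk_0>k$, and put $s_j=4^{-j}\varepsilon^2$. For $0\le j<J$, define
$$r_j=\frac{K2^{j/2}x}k,\qquad \kappa_j=\frac{kr_j}{2\sqrt{s_j}},\qquad a_j=\sqrt{(x+b)^2+\kappa_j-kr_j^2}.$$
Since $4^j\le k/k_0$, we have $kr_j^2\le x^2/2$ and $\kappa_j\le x^2$. Hence $0<a_j\le2x$.

The set $\Theta$ consists of $\theta^*=(-x,0)$, $\theta^\circ=(x+b,0)$, and the groups
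$$\Theta_j=\{a_j\}\times\{-r_j,r_j\}^k,\qquad 0\le j<J .$$
It has $2+J2^k\le\nu$ elements. Members of $\Theta_j$ have squared norm $(x+b)^2+\kappa_j$, so $\theta^*$ is optimal.

**An event of probability of order $\varepsilon$.** Let $E$ be the event that
$$|W_s|\le K_1(\varepsilon^2s)^{1/4}\ \text{ for }s\le\varepsilon^2,\qquad W_s\ge bs\ \text{ for }\varepsilon^2\le s\le1 .$$
By scaling, the first condition holds together with $W_{\varepsilon^2}\ge\varepsilon$ with probability at least $1/10$. In that case $W_s-bs$ is at least $\varepsilon/2$ at time $\varepsilon^2$.

A Brownian motion with drift $-b$ started at $u>0$ stays positive for unit time with probability $\Phi(u-b)-e^{2bu}\Phi(-u-b)$, where $\Phi$ is the standard normal distribution function. This function of $u$ is increasing and has positive derivative at zero. Thus $\Pr(E)\ge c_b\varepsilon$ for some $c_b>0$ depending only on $b$.

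On $E$, for $j<J$ and $s\in[s_{j+1},1]$,
$$-W_s\le\sqrt2K_12^{j/2}\sqrt s=\frac{kr_j\sqrt s}{24x}. \tag{11}$$
Fix a path $W\in E$. All expectations below are over $W'$, and the constants $C$ do not depend on $b$. Write $G_s=\|W_s'\|_1/(k\sqrt s)$, an average of $k$ independent absolute values of standard Gaussians.

**The best function receives little weight.** For $s\ge\varepsilon^2$,
$$Q_s(\theta^\circ)-Q_s(\theta^*)=(2x+b)(2W_s-bs)\ge xs .$$
Suppose next that $s\in[s_{j+1},s_j]$ with $j<J$, and that $G_s\ge1/2$. Let $\theta\in\Theta_j$ have the signs of $W_s'$. By (11),
$$\begin{aligned}Q_s(\theta)-Q_s(\theta^*)&=2(a_j+x)W_s+2r_j\|W_s'\|_1-s\kappa_j-s(2bx+b^2)\\&\ge\big(-\tfrac14+1-\tfrac12\big)kr_j\sqrt s-3bxs\ \ge\ xs .\end{aligned}$$
In both cases $\pi_s(\theta^*)\le e^{-xs/8}$. Chebyshev's inequality gives $\Pr(G_s<1/2)\le5/k$, and $s_J\le k_0/x$. Therefore
$$\mathsf E\int_0^1\pi_s(\theta^*)\,ds\le s_J+\frac{5\varepsilon^2}k+\frac8x\le\frac Cx. \tag{12}$$

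**The decoys leave early.** We need only consider groups with $a_j<x+b$. For such a group $\kappa_j<kr_j^2$, so $2r_j\sqrt{s_j}>1$. Also $x+b-a_j\le kr_j^2/x$. For $s\ge s_j$ and $\theta\in\Theta_j$, (11) gives
$$Q_s(\theta)-Q_s(\theta^\circ)\le kr_j\sqrt s\,\Big(1+2G_s-\tfrac12\sqrt{s/s_j}\Big).$$
Let $\omega=2kr_j\sqrt s\ge k$. Summing over the $2^k$ members of the group,
$$\pi_s(\Theta_j)\le\pi_s(\Theta_j)^{1/\omega}\le2\exp\Big(\tfrac1{16}\big(1+2G_s-\tfrac12\sqrt{s/s_j}\big)\Big).$$
By Jensen's inequality $\mathsf Ee^{G_s/8}\le C$. Bounding the weight by one for $s<s_j$, we obtain
$$\mathsf E\int_0^1\pi_s(\Theta_j)\,ds\le Cs_j. \tag{13}$$

**Conclusion.** The first coordinate of $\bar\theta$ is at least $x+b-\Xi$, where
$$\Xi=3x\int_0^1\pi_s(\theta^*)\,ds+\sum_{j:\,a_j<x+b}\frac{kr_j^2}x\int_0^1\pi_s(\Theta_j)\,ds .$$
Since $kr_j^2s_j/x=K^22^{-j}$, (12) and (13) give $\mathsf E\,\Xi\le C_1$, with $C_1$ independent of $b$. Take $b=2C_1+1$. By Markov's inequality, the first coordinate of $\bar\theta$ is then at least $x+1$ with conditional probability at least $1/2$. Hence
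$$\Pr\big(|\bar\theta|^2-|\theta^*|^2>2k/\varepsilon^2\big)\ge c_b\varepsilon/2 .$$
Choose $\varepsilon=4\delta/c_b$, which is admissible for $\delta\le c$. Since $k\ge\frac13\log\nu$, the portmanteau theorem gives the result for all sufficiently large $n$. ∎

## C Proof for the aggregation step (Lemma 6)

In round $t$, play $a_t=\sum_jw_{t,j}h_j$, where
$$w_{t,j}\propto\exp\Big(-\eta\sum_{u<t}\ell_{(h_j+a_u)/2}(Z_u)\Big).$$
Let $\hat f$ be the average of the $a_t$, and let $h$ be the candidate of least risk. Since $a_t=\sum_jw_{t,j}(h_j+a_t)/2$, the usual bound for exponential weights gives
$$\sum_t(\ell_{a_t}-\ell_{(h+a_t)/2})(Z_t)\le\eta^{-1}\log K .$$
Put $Y_t=\ell_{a_t}+\eta^{-1}\log\big(\frac12e^{-\eta\ell_{a_t}}+\frac12e^{-\eta\ell_h}\big)$. By exp-concavity, $\sum_tY_t(Z_t)\le\eta^{-1}\log K$. Lemma 1, applied to the uniform distribution on $\{a_t,h\}$, gives
$$\ell_{a_t}-\ell_h\le2Y_t-Y_t^2/(4\beta).$$

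With $\lambda=1/(8\beta)$, the product $\prod_t\exp(\lambda PY_t-\lambda Y_t(Z_t)-\lambda^2\|Y_t\|^2)$ has expectation at most one. Hence, with probability at least $1-\delta$,
$$\sum_tP(\ell_{a_t}-\ell_h)\le2\sum_t\big(PY_t-\lambda\|Y_t\|^2\big)\le2\eta^{-1}\log K+16\beta\log(1/\delta).$$
Convexity of the loss completes the proof. ∎
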